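\documentclass[a4paper,11pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mconv}{\mathbin{\bar{\otimes}}}

\begin{document}
\title{The Best Time-Domain Delay Bound for Independent Stationary Arrivals and Service: A Sharp Worst-Case Factor of Four in the Decay Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time-domain stochastic network calculus of Xie and Jiang bounds packet delay using one stochastic arrival curve and one stochastic service curve. This paper determines how far that bound can be from the true delay tail when both curves are chosen optimally. We consider a FIFO queue whose service times and inter-arrival times are two independent stationary sequences, and require the service curve to hold for every input. If the true tail decays exponentially at rate $\theta$, we construct curves that give a delay bound of rate $\theta/4$, or $\theta/2$ when independence is used in combining them. A Markov-modulated example with countably many states shows that neither constant can be improved. We also treat the case where it is known only that the first $N$ packets each miss one deadline with probability at most $\epsilon\le1/2$, and the deadline may be relaxed by a large enough constant factor. For large $N$, the best bound then has worst-case order $\min\{1,\sqrt{\epsilon\ln N}\}$. For GI/GI/1 queues and $\epsilon\ge1/N$, the order is $\min\{1,\epsilon\ln(\epsilon^{-1}\ln N)\}$.
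\end{abstract}

\section{Introduction}
Stochastic network calculus describes a flow and a server separately, each by a deterministic curve and a bound on the probability of violating it. The two descriptions are then combined into a service guarantee \cite{YS,JL}. Xie and Jiang \cite{XJ} gave a \emph{time-domain} version, developed further in \cite{XJX}. Their virtual-system-delay (v.s.d) arrival curve bounds sums of inter-arrival times from below. Their inter-departure time (i.d) service curve bounds sums of service times from above. Their delay bound \cite[Theorem 4]{XJ} uses one curve of each kind.

One of their motives is accuracy. Retransmissions and backoff are naturally described by service times, and converting these into amounts of service may loosen the bounds. Without that conversion, the delay in a FIFO queue is exactly a maximum of differences between two random sums. An approximation still remains, because a deterministic curve is placed between the sums. Its cost limits what any better method of deriving curves can achieve.

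Earlier work on accuracy concerns particular constructions, or methods that keep more information than a pair of curves. Under large-deviation assumptions, moment generating functions give the exact decay rate \cite{Chang,GW}, and they support a calculus of their own \cite{Fidler}. Kingman's martingale bound \cite{Kingman} covers light-tailed GI/GI/1 queues. Closest to our question, Ciucu, Poloczek and Schmitt \cite{CPS} show that the standard bounds for multiplexed on-off flows miss an exponential factor, which they trace to the union bound and recover with martingales. Transformations between models are studied in \cite{WJL}, the degeneracy of some stronger models in \cite{CS}, and the refinement of bounds by exact queue dynamics in \cite{Fan}. We know of no earlier result that determines the worst-case loss after optimizing over \emph{all} curves and bounding functions.

We determine this loss for a FIFO queue with independent stationary arrivals and service, where the service curve must hold for every input. The results are as follows.

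(R.1) If the delay tail is $O(e^{-\theta x})$, one pair of curves gives the bound $O(x^3e^{-\theta x/4})$. The rate improves to $\theta/2$ if independence is used in combining the curves. No mixing or large-deviation assumption is needed. A tail $O(x^{-\nu})$ with $\nu>1$ gives the bound $O(x^{-\nu/2})$, with curves that depend on $x$.

(R.2) All three exponents are optimal, even for ergodic queues with inter-arrival and service times in $\{1,2,3\}$. The limits $\theta/2$ and $\nu/2$ apply to every delay formula that knows the server only through one i.d curve and its bounding function.

(R.3) Suppose only that packets $0,\dots,N$ each have delay above $x$ with probability at most $\epsilon\le1/2$. For fixed $\kappa\ge2$ and large $N$, the best bound at $\kappa x$ has worst-case order $\min\{1,\sqrt{\epsilon\ln N}\}$.

(R.4) For GI/GI/1 queues, $\kappa\ge47$ and $\epsilon\ge1/N$, that order becomes $\min\{1,\epsilon\ln(\epsilon^{-1}\ln N)\}$. In particular, a lightly loaded GI/GI/1 queue can miss a deadline with arbitrarily small probability while no pair of curves gives a bound below $1/3$.

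Several tools are borrowed. The proof of (R.4) uses Kingman's martingale, a repeated-passage estimate of Hoffmann-J{\o}rgensen type \cite{HJ}, and geometrically growing windows as in \cite{LBC}. Its example is suggested by Erickson's comparison of large jumps with opposing sums \cite{Erickson}. The lower bound in (R.3) adapts to stationary sequences the observation, familiar from set disjointness \cite{BFS}, that a likely event in a product space need not contain a large rectangle.

Sec.~\ref{sec:back} states the models and reduces the choice of curves to a separation problem. Sec.~\ref{sec:decay} proves (R.1) and (R.2). Sec.~\ref{sec:single} proves (R.3) and (R.4), and Sec.~\ref{sec:concl} concludes.

\section{Notation and Background}\label{sec:back}
\subsection{Notation}
Packet $n=0,1,\dots$ arrives at time $a(n)$, with $a(0)=0$, and has service time $\delta(n)$. The server is FIFO and initially empty, so the packet departs at
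\begin{equation}\label{eq:dep}
d(n)=\max_{0\le m\le n}\Big[a(m)+\sum_{i=m}^n\delta(i)\Big].
\end{equation}
Its delay is $D(n)=d(n)-a(n)$.

\begin{definition}\textbf{(Stationary and Renewal Queues).}
A queue is stationary if its inter-arrival times and its service times are two independent, strictly stationary, non-negative sequences. It is a renewal, or GI/GI/1, queue if both sequences are also i.i.d.
\end{definition}

Extend both sequences to all integer indices and read them backwards from a packet. This gives independent stationary sequences $(s_i)$ of service times and $(t_i)$ of inter-arrival times. Every such pair defines a stationary queue. Put
\[
S^m_k=s_m+\dots+s_{m+k},\qquad A^m_k=t_{m+1}+\dots+t_{m+k},
\]
and write $S=S^0$, $A=A^0$. Then $A_0=0$ and
\begin{equation}\label{eq:split}
S_{m+l}\le S_m+S^m_l,\qquad A_{m+l}=A_m+A^m_l .
\end{equation}
For a horizon $N\in\{1,2,\dots,\infty\}$, the true delay tail is, by Eq.~(\ref{eq:dep}),
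\[
p_N(x)=\sup_{n\le N}P\{D(n)>x\}=P\Big\{\sup_{k\le N}(S_k-A_k)>x\Big\}.
\]
We omit the subscript when $N=\infty$. For a real sequence $g$, the event $S\le g$ means that $S_k\le g(k)$ for all $0\le k\le N$, and $S\not\le g$ is its complement. The events $A\ge g$ and $A\not\ge g$ are read likewise.

We write $[x]^+=\max(x,0)$ and $[x]_1=\min(x,1)$. The sets of non-negative non-decreasing and non-negative non-increasing functions are $\mathcal G$ and $\bar{\mathcal G}$. The two convolutions used are
\[
a\mconv\gamma(n)=\max_{0\le m\le n}[a(m)+\gamma(n-m)],\qquad
j\otimes h(x)=\inf_{0\le y\le x}[j(y)+h(x-y)],
\]
with $j\otimes h(x)=1$ for $x<0$.

\subsection{Related Time-Domain Results}
\begin{definition}\textbf{(v.s.d and i.d Curves \cite{XJ}).}
Let $\lambda,\gamma\in\mathcal G$ and $h,j\in\bar{\mathcal G}$. The flow has the v.s.d curve $\langle\lambda,h\rangle$ if
\[
P\{a\mconv\lambda(n)-a(n)>x\}\le h(x)\quad\text{for all }n\le N,\ x\ge0.
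\]
The server has the i.d curve $\langle\gamma,j\rangle$ if, for every deterministic input $a$,
\[
P\{d(n)-a\mconv\gamma(n)>x\}\le j(x)\quad\text{for all }n\le N,\ x\ge0.
\]
\end{definition}

The definitions in \cite{XJ} have $N=\infty$ and do not spell out the quantifier over inputs. We include it so that the curve describes the server. If only the actual input were tested, $\gamma=0$ and $j=p$ would qualify, and the model would already contain the answer.

With $\Delta=\sup_{k\le N}[\gamma(k)-\lambda(k)]$, the delay bound of \cite[Theorem 4]{XJ} reads
\begin{equation}\label{eq:XJ}
p_N(x)\le j\otimes h(x-\Delta).
\end{equation}
Its proof is the same for finite $N$. Under independence, $j\otimes h$ may be replaced by the tail of a sum of two independent non-negative variables with tails $j$ and $h$, as in \cite{JL}. We call this the \emph{independent form} of the bound.

\begin{definition}\textbf{(Best Delay Bound).}
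For $x\ge0$, $b_N(x)$ is the infimum of the right-hand side of Eq.~(\ref{eq:XJ}) over all v.s.d curves of the flow and all i.d curves of the server.
\end{definition}

\subsection{Preliminaries}
We use two classical inequalities (see, e.g., \cite{Kallenberg}).
\begin{lemma}\label{lem:max}
Let $c>0$.
\begin{enumerate}
\item If $\xi_0,\xi_1,\dots$ is stationary and non-negative, then $P\{\exists m\ge1:\sum_{i<m}\xi_i\ge cm\}\le E\xi_0/c$.
\item If $(Y_k)$ is a non-negative supermartingale, then $P\{\exists k:Y_k\ge c\}\le EY_0/c$.
\end{enumerate}
\end{lemma}

The next lemma turns the choice of curves into a separation problem.
\begin{lemma}\label{lem:env}
For a stationary queue the following hold.
\begin{enumerate}
\item $\langle\lambda,h\rangle$ is a v.s.d curve if and only if $P\{A\not\ge\lambda-x\}\le h(x)$ for all $x\ge0$.
\item $\langle\gamma,j\rangle$ is an i.d curve if and only if $P\{S\not\le\gamma+x\}\le j(x)$ for all $x\ge0$.
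\item With the infimum taken over all real sequences $g$,
\begin{equation}\label{eq:sep}
b_N(x)=\inf_g\big[P\{S\not\le g\}+P\{A\not\ge g-x\}\big].
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The variable $a\mconv\lambda(n)-a(n)$ has the law of $\max_{k\le n}[\lambda(k)-A_k]$, which increases with $n$.

(2) For every input, Eq.~(\ref{eq:dep}) gives
\[
d(n)-a\mconv\gamma(n)\le\max_{m\le n}\Big[\sum_{i=m}^n\delta(i)-\gamma(n-m)\Big].
\]
The right-hand side has the law of $\max_{k\le n}[S_k-\gamma(k)]$. Equality holds for the input $a(m)=\gamma(n)-\gamma(n-m)$, $m\le n$.

(3) The infimum is at most $1$, as $g=0$ shows. Given curves and $y,z\ge0$ with $y+z=x-\Delta$, take $g=\gamma+y$. Then $g-x\le\lambda-z$, so the bracket in Eq.~(\ref{eq:sep}) is at most $j(y)+h(z)$.

Conversely, given $g$, put $\gamma(k)=[\inf_{k\le l\le N}g(l)]^+$ and $\lambda=[\gamma-x]^+$, kept constant beyond $N$. Both are in $\mathcal G$, and $\Delta\le x$. Since $S$ is non-decreasing, $S\le g$ implies $S\le\gamma$. Since $A\ge0$, $A\ge g-x$ implies $A\ge\lambda$. Take for $h$ and $j$ the exact probabilities in (1) and (2). Then $j\otimes h(x-\Delta)\le j(0)+h(0)$, which is at most the bracket.
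\end{proof}

In particular, $b_N(x)$ is non-decreasing in $N$ and non-increasing in $x$. A lower bound on it also limits every replacement for Eq.~(\ref{eq:XJ}).

\begin{lemma}\label{lem:any}
Let $\langle\gamma,j\rangle$ be an i.d curve of the server of a stationary queue, and let $x\ge0$. There is a FIFO system, independent of the flow and with the same i.d curve, in which the same flow has $\sup_{n\le N}P\{D(n)>x\}\ge b_N(2x)/2$.
\end{lemma}
\begin{proof}
Let $Y$ be an independent copy of $\min\{x+1,\sup_{k\le N}[S_k-\gamma(k)]^+\}$, and let $d(n)=a\mconv\gamma(n)+Y$. This system has the curve $\langle\gamma,j\rangle$ by Lemma~\ref{lem:env}(2). Its delay is the sum of the non-negative terms $Y$ and $a\mconv\gamma(n)-a(n)$. The supremum is therefore at least the larger of $P\{S\not\le\gamma+x\}$ and $P\{A\not\ge\gamma-x\}$. Their sum is at least $b_N(2x)$, by Eq.~(\ref{eq:sep}) with $g=\gamma+x$.
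\end{proof}

For $u,v\in(0,1)$, choose quantiles $q(k)$ and $r(k)$ with
\begin{equation}\label{eq:quant}
P\{S_k>q(k)\}\le u\le P\{S_k\ge q(k)\},\qquad
P\{A_k<r(k)\}\le v\le P\{A_k\le r(k)\}.
\end{equation}
Note that $r(0)=0\le q(0)$. Each quantile controls its own process at only one index. It controls the \emph{other} process at all indices at once.

\begin{lemma}\label{lem:swap}
In a stationary queue, $P\{S\not\le r+x\}\le p_N(x)/v$ and $P\{A\not\ge q-x\}\le p_N(x)/u$ for $x\ge0$.
\end{lemma}
\begin{proof}
Condition on a path of $S$ with $S_k>r(k)+x$ for some $k$, and take the first such $k$. By independence, $A_k\le r(k)$ with probability at least $v$, and then $S_k-A_k>x$. The second inequality follows by conditioning on $A$.
\end{proof}

\section{Decay of the Best Delay Bound}\label{sec:decay}
In this section $N=\infty$. We first build a curve for one threshold, then combine such curves into one, and finally show that the resulting exponents are optimal.

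\subsection{Separation Property}
As long as $r$ exceeds $q$ by little, Lemma~\ref{lem:swap} already separates $S$ from $A$. At the first window length where a gap opens, we repeat that window, and the accumulated gap absorbs the occasional bad window.

\begin{theorem}\label{thm:sep}\textbf{(Separation Property).}
Consider a stationary queue. Let $x\ge0$, $z>0$, and
\[
\Pi=p(x)+\frac4z\int_x^\infty p(y)\,dy .
\]
If $\alpha,\beta>0$ and $\alpha\beta\ge8(1+x/z)\Pi$, there is a real sequence $g$ with
\[
P\{S\not\le g\}\le\alpha,\qquad P\{A\not\ge g-2x-z\}\le\beta .
\]
In particular, $b(2x+z)\le2\sqrt{8(1+x/z)\Pi}$.
\end{theorem}
\begin{proof}
If $\alpha\ge1$, take $g=0$. If $\beta\ge1$, choose $g(k)$ with $P\{S_k>g(k)\}\le\alpha2^{-k-1}$. Otherwise use Eq.~(\ref{eq:quant}) with
\[
u=\frac{\alpha}{4(1+x/z)},\qquad v=\frac{\beta}{4(1+x/z)},
\]
so that $\Pi/v\le\alpha/2$ and $\Pi/u\le\beta/2$. If $r-q\le z$ everywhere, $g=r+x$ works by Lemma~\ref{lem:swap}.

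In the remaining case, let $K\ge1$ be the first index with $G:=r(K)-q(K)>z$. For $m\ge0$ and $0\le l<K$, define
\[
g(mK+l)=m\,\frac{q(K)+r(K)}2+r(l)+x .
\]
Introduce the stationary sequences
\[
\xi_i=[S^{iK}_K-q(K)]^+,\qquad \zeta_i=\max_{0\le l\le K}[S^{iK}_l-r(l)-x]^+ .
\]
By Eq.~(\ref{eq:split}),
\[
S_{mK+l}\le g(mK+l)-\frac{mG}2+\sum_{i<m}\xi_i+\zeta_m .
\]
Thus $S\le g$ whenever $\zeta_0=0$ and $\sum_{i<m}(\xi_i+\zeta_{i+1})\le mG/2$ for all $m\ge1$.

Lemma~\ref{lem:swap} gives $P\{\zeta_0>y\}\le p(x+y)/v$ for $y\ge0$. Hence $E\zeta_0\le I/v$, where $I=\int_x^\infty p(y)\,dy$. Also
\[
\xi_0\le(G+x)\mathbf 1\{S_K>q(K)\}+\zeta_0,
\]
so $E(\xi_0+\zeta_1)\le(G+x)u+2I/v$. By Lemma~\ref{lem:max}(1) and $G>z$,
\[
P\{S\not\le g\}\le\frac{p(x)}v+\frac2G\Big[(G+x)u+\frac{2I}v\Big]
\le2u\Big(1+\frac xz\Big)+\frac\Pi v\le\alpha .
\]

For the arrivals, put $\xi'_i=[r(K)-A^{iK}_K]^+$ and $\zeta'_i=\max_{0\le l\le K}[q(l)-x-A^{iK}_l]^+$. Since $q(l)\ge r(l)-z$ for $l<K$,
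\[
A_{mK+l}\ge g(mK+l)-2x-z+\frac{mG}2-\sum_{i<m}\xi'_i-\zeta'_m .
\]
Here $P\{\zeta'_0>y\}\le p(x+y)/u$ and $\xi'_0\le(G+x)\mathbf 1\{A_K<r(K)\}+\zeta'_0$. The same calculation bounds the failure probability by $2v(1+x/z)+\Pi/u\le\beta$. The last claim follows from Eq.~(\ref{eq:sep}) with $\alpha=\beta$.
\end{proof}

\subsection{Achievable Decay}
Because $\alpha$ and $\beta$ may differ, the curves for different thresholds can be made compatible.

\begin{theorem}\label{thm:up}\textbf{(Achievable Decay).}
Consider a stationary queue.
\begin{enumerate}
\item Suppose $p(x)\le Ce^{-\theta x}$ for all $x\ge0$, with $C\ge1$ and $\theta>0$. There is $\gamma\in\mathcal G$ such that $\langle\gamma,f\rangle$ is both a v.s.d curve of the flow and an i.d curve of the server, where
\[
f(x)=\big[30\sqrt C\,(1+\theta x)^3e^{-\theta x/2}\big]_1 .
\]
With these curves, Eq.~(\ref{eq:XJ}) gives $O(x^3e^{-\theta x/4})$. Its independent form gives $O(e^{-\theta'x})$ for every $\theta'<\theta/2$.
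\item If $p(x)=O(x^{-\nu})$ with $\nu>1$, then $b(x)=O(x^{-\nu/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Rescale time so that $\theta=1$. For integers $i,m\ge1$ let
\[
\alpha_{im}=10\sqrt C\,i^3m^{-2}e^{-i/2}.
\]
Take $z=1$ and $x=(i+m-1)/2$ in Theorem~\ref{thm:sep}. Then $\Pi\le5Ce^{-x}$ and $1+x\le3im/2$, so
\[
8(1+x)\Pi\le100\,C\,im\,e^{-(i+m)/2}=\alpha_{im}\alpha_{mi}.
\]
Subtracting $i$ from the resulting sequence gives $\phi_{im}$ with
\[
P\{S\not\le\phi_{im}+i\}\le\alpha_{im},\qquad P\{A\not\ge\phi_{im}-m\}\le\alpha_{mi}.
\]
Define $\phi(k)=\sup_i\inf_m\phi_{im}(k)$. If $S\le\phi_{im}+i$ for all $m$, then $S\le\phi+i$. If $A\ge\phi_{im}-m$ for all $i$, then $A\ge\phi-m$. By the union bound, both $P\{S\not\le\phi+i\}$ and $P\{A\not\ge\phi-i\}$ are at most
\[
\sum_{m\ge1}\alpha_{im}\le17\sqrt C\,i^3e^{-i/2}.
\]
This is below $1$ for large $i$, so $\phi$ is finite.

As in Lemma~\ref{lem:env}(3), the same bounds hold for $\gamma(k)=[\inf_{l\ge k}\phi(l)]^+$. For a threshold $x\ge1$, take $i=\lfloor x\rfloor$ and use $17\sqrt e<30$. For $x<1$ we have $f(x)=1$. The expression inside $[\cdot]_1$ is unimodal and starts above $1$, so $f\in\bar{\mathcal G}$. Lemma~\ref{lem:env} now gives both curves.

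Finally, $\Delta=0$ and $f\otimes f(x)\le2f(x/2)$. A variable with tail $f$ has exponential moments of every order below $\theta/2$, so Chernoff's bound gives the claim for the independent form.

(2) Take $z=x$ in Theorem~\ref{thm:sep}. Then $\Pi=O(x^{-\nu})$ and $b(3x)\le8\sqrt\Pi$.
\end{proof}

\subsection{Unavoidable Loss}
Theorem~\ref{thm:sep} takes a square root of the probability and doubles the threshold. The following queue forces both losses at once. A large delay usually needs both processes to be in a rare state, while a curve fails when only one of them is. Moreover, the peaks of the two processes almost never coincide, while the curves must leave room for both at every index.

\textbf{Example 1.} Let $w_1,w_2,\dots$ be positive with sum $1$, and let $F(x)=\sum_{i>x}w_i$. A \emph{block of type $i$} is the word
\[
\underbrace{0,\dots,0}_{L_i},\ \underbrace{+1,\dots,+1}_{i},\ \underbrace{-1,\dots,-1}_{L_i},
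\]
of length $T_i=2L_i+i$. Set $L_1=2$. For $i\ge2$, choose $L_i>\max(i,L_{i-1})$ so large that
\begin{equation}\label{eq:len}
\frac{20i/w_1+2i(2i+1)T_{i-1}}{T_i}\le2^{-i}F(2i)^2,
\end{equation}
with $T_2$ not divisible by $T_1=5$.

Concatenate independent blocks, choosing type $i$ with probability $\mu w_i/T_i$. Here $\mu=(\sum_iw_i/T_i)^{-1}\le5/w_1$ is the mean block length. The pair (type, position in the block) is an irreducible, aperiodic, positive recurrent Markov chain. Its stationary law gives mass $w_i/T_i$ to each position in a block of type $i$. Let $\sigma$ and $\sigma'$ be independent stationary copies of the sequence of letters, and set
\[
s_k=2+\sigma_k,\qquad t_k=2-\sigma'_k .
\]
All times lie in $\{1,2,3\}$, and the two sequences are jointly ergodic. The load is below one because every block has negative sum.

\begin{theorem}\label{thm:low}\textbf{(Unavoidable Loss).}
The queue of Example 1 satisfies
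\[
p(x+3)\le2F(x)^2\quad(x\ge2),\qquad b(2x)\ge F(x)/3\quad(x\ge0).
\]
\end{theorem}
\begin{proof}
Let $X_k=\sigma_1+\dots+\sigma_k$, and define $X'_k$ likewise. Then $S_k=s_0+2k+X_k$ and $A_k=2k-X'_k$. In each sequence, number the blocks $1,2,\dots$ starting from the one that contains index $1$.

\emph{The best bound.} For $i>x$ and $i\le k\le L_i+i$, let $E_{ik}$ be the event that block 1 of $\sigma$ has type $i$ and its last $+1$ is at index $k$. These events are disjoint, have probability $w_i/T_i$, and imply $X_k=i$. Define $E'_{ik}$ in the same way for $\sigma'$.

Fix $g$. If $g(k)\le2k+x$, then $S_k>g(k)$ on $E_{ik}$. Otherwise $A_k<g(k)-2x$ on $E'_{ik}$. So every pair $(i,k)$ contributes to one of the two probabilities in Eq.~(\ref{eq:sep}), and
\[
b(2x)\ge\sum_{i>x}(L_i+1)\frac{w_i}{T_i}\ge\frac{F(x)}3 .
\]

\emph{The true tail.} The \emph{peak} of a block of type $i$ consists of its $i$ letters $+1$ and the next $i$ letters. Let $e_k=i$ if $k$ lies in a peak of type $i$ of $\sigma$, and $e_k=0$ if it lies in no peak. Let $n_k$ be the number of the block containing $k$. A segment of one block that ends at $k$ has sum at most $e_k$. A final segment of a block has sum at most $0$, and a whole block has sum at most $-1$. Hence
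\begin{equation}\label{eq:peak}
X_k\le e_k-[n_k-2]^+ .
\end{equation}
The same holds with primes.

Suppose $S_k-A_k>x+3$ for some $k$, so that $X_k+X'_k>x$. Consider the case $i:=e_k\ge e'_k$; the other case is symmetric. Both sums are at most $i$. Thus $i>x/2\ge1$, and both sums exceed $-i$. By Eq.~(\ref{eq:peak}), $n_k,n'_k\le2i+1$. We set aside two events that depend only on $i$.

(a) One of the blocks $2,\dots,2i+1$ of either sequence has type at least $i$. This has probability at most $4i\mu/T_i$.

(b) A peak of type $i$ of $\sigma$ meets the set $\mathcal K_i$. This set consists of those indices in blocks $1,\dots,2i+1$ of $\sigma'$ that lie in a block of type less than $i$ or in a peak of type $i$. Since $T_{i-1}\ge2i$, we have $|\mathcal K_i|\le(2i+1)T_{i-1}$. The set is independent of $\sigma$, and a given index lies in a peak of type $i$ of $\sigma$ with probability at most $2i/T_i$. So (b) has probability at most $2i(2i+1)T_{i-1}/T_i$.

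Suppose neither event occurs. Then $k$ lies in block 1 of $\sigma$, which has type $i$. As $k\notin\mathcal K_i$, it lies in a block of $\sigma'$ of type at least $i$, which must also be block 1. It lies in no peak of $\sigma'$ of type at most $i$, and $e'_k\le i$, so $e'_k=0$. Therefore $X'_k\le0$ and $i\ge X_k>x$. Both first blocks thus have type greater than $x$, an event of probability $F(x)^2$.

Adding the exceptional events of both cases and using Eq.~(\ref{eq:len}),
\[
p(x+3)\le F(x)^2+2\sum_{i>x/2}2^{-i}F(2i)^2\le2F(x)^2 .\qedhere
\]
\end{proof}

With $F(x)=e^{-\theta\lfloor x\rfloor/2}$, Theorem~\ref{thm:low} gives
\[
p(x)=O(e^{-\theta x}),\qquad b(x)\ge\tfrac13e^{-\theta x/4}.
\]
So the rate $\theta/4$ cannot be improved, even with new curves for every $x$. By Lemma~\ref{lem:any}, every valid formula based on one i.d curve gives at least $\frac16e^{-\theta x/2}$, even if it uses independence and the whole law of the flow. So the rate $\theta/2$ is optimal as well. The choice $F(x)=(1+\lfloor x\rfloor)^{-\nu/2}$ shows the same for the exponent $\nu/2$.

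\section{Guarantees at a Single Threshold}\label{sec:single}
Theorem~\ref{thm:sep} uses the whole tail beyond $x$. A service requirement often specifies only one deadline $x$ and one probability $\epsilon$. This section shows that the loss then grows with the horizon, and finds its order. Throughout, $N$ is finite, $x>0$ and $0<\epsilon\le1/2$.

\subsection{Stationary Queues}
\begin{theorem}\label{thm:stat}\textbf{(Single Threshold, Stationary Queues).}
\begin{enumerate}
\item If a stationary queue has $p_N(x)\le\epsilon$, then $b_N(2x)\le16\sqrt{\epsilon H}$, where $H=\sum_{m=0}^N\frac1{m+1}$.
\item Let $\kappa\ge2$, $M=\lceil2\kappa\rceil$ and $J=\lfloor\log_4\frac N{4M}\rfloor$, and suppose $J\ge1$. Some stationary queue with all times in $\{1,2\}$ has
\[
p(2)\le\epsilon,\qquad b_N(2\kappa)\ge\tfrac18\big[\sqrt{\epsilon J/10}\,\big]_1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Use Eq.~(\ref{eq:quant}) with $u=v=\sqrt{\epsilon/H}$. Let $\phi(k)$ be a median of the $k+1$ numbers
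\[
c_k(m)=q(m)+r(k-m),\qquad0\le m\le k .
\]
Call $m$ \emph{good} if $S_m\le q(m)$ and $S^m\le r+x$. For good $m\le k$, Eq.~(\ref{eq:split}) gives $S_k\le c_k(m)+x$. If more than half of $0,\dots,k$ are good, one of them has $c_k(m)\le\phi(k)$, and so $S_k\le\phi(k)+x$.

Hence, on $S\not\le\phi+x$, there is $k\le N$ such that one of the two conditions fails for at least a quarter of $0,\dots,k$. For the first condition this implies
\[
\sum_{m=0}^N\frac{\mathbf 1\{S_m>q(m)\}}{m+1}\ge\frac14,
\]
which has probability at most $4uH$ by Markov's inequality. For the second, Lemmas~\ref{lem:swap} and~\ref{lem:max}(1) bound the probability by $4\epsilon/u$. So $P\{S\not\le\phi+x\}\le8\sqrt{\epsilon H}$.

If $A_m\ge r(m)$ and $A^m\ge q-x$, then $A_k\ge c_k(k-m)-x$. These are the same $k+1$ numbers in reverse order, so they have the same median. The same argument gives $P\{A\not\ge\phi-x\}\le8\sqrt{\epsilon H}$. Take $g=\phi+x$ in Eq.~(\ref{eq:sep}).

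(2) For $1\le i\le J$ let
\[
R_i=2M4^i,\qquad Q_i=2^{J-i+3},\qquad T_i=R_iQ_i=16M2^{J+i}.
\]
We define two binary patterns of period $T_i$. Service pattern $i$ has one run of $R_i$ ones per period. Arrival pattern $i$ has ones throughout the first half of each period and at all multiples of $Q_i$. Its second half therefore contains $R_i/2$ ones.

Let $\omega=\min\{1/J,\sqrt{\epsilon/(10J)}\}$. The sequence $s'$ equals each service pattern, with a uniform shift, with probability $\omega$. Otherwise $s'\equiv0$. Independently, $t'$ equals each arrival pattern, with a uniform shift, with probability $\omega$. Otherwise $t'\equiv1$. Set $s=1+s'$ and $t=1+t'$.

A delay above $2$ requires $\sum_{l=1}^ks'_l>\sum_{l=1}^kt'_l$ for some $k$. This is impossible if $s'\equiv0$ or $t'\equiv1$. Given service pattern $m$ and arrival pattern $i$,
\[
\sum_{l=1}^ks'_l\le R_m+\frac k{Q_m},\qquad
\sum_{l=1}^kt'_l\ge\max\Big\{\frac k{Q_i}-1,\ \frac{k-T_i}2\Big\}.
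\]
Also, $s'$ has a one in $[1,z]$ with conditional probability at most $(z+R_m)/T_m$.

If $m<i$, then $Q_m\ge2Q_i$, and a violation needs $k<4Q_iR_m$. Its conditional probability is at most $5Q_i/Q_m=5\cdot2^{m-i}$. If $m\ge i$, we use $Q_m\ge8$, and a violation needs $k<3R_m+2T_i$. Its conditional probability is at most $4/Q_m+2\cdot2^{i-m}$. For each $i$, these bounds sum over $m$ to at most $5+1+4$. Thus $p(2)\le10J\omega^2\le\epsilon$.

Now let $k_i=T_i/4\le N$. Given service pattern $i$, the window $[1,k_i]$ contains a whole run with probability at least $1/8$, and then $S_{k_i}>k_i+R_i$. Given arrival pattern $i$, the window lies in a second half with probability at least $1/4$, and then $A_{k_i}\le k_i+R_i/2$. Since $R_i/2>2\kappa$, any value of $g(k_i)$ makes one of these two events a failure in Eq.~(\ref{eq:sep}). On each side, the events for different $i$ are disjoint. So $b_N(2\kappa)\ge J\omega/8$.
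\end{proof}

For $N\ge(16M)^2$, both $H$ and $J$ are within absolute constant factors of $\ln N$. This proves (R.3).

\subsection{Renewal Queues}
The stochastic examples in \cite{XJ} are a Poisson flow and a link with independent packet errors, both of renewal type. For this class the loss is smaller, but still unbounded.

\begin{theorem}\label{thm:ren}\textbf{(Single Threshold, Renewal Queues).}
\begin{enumerate}
\item If a renewal queue has $p_N(x)\le\epsilon$, then $b_N(47x)\le140\,\epsilon L$, where $L=\ln\frac{1+\log_2N}\epsilon$.
\item There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, $\epsilon\ge1/N$ and $\kappa,M\ge2$. Put $J=\lfloor\sqrt{\ln N}\rfloor$ and $\ell=\lfloor\frac14\log_2(J/\epsilon)\rfloor$. Some renewal queue with bounded times and load at most $1/M$ has
\[
p(1)\le\epsilon,\qquad b_N(\kappa)\ge\tfrac12\big(1-e^{-\epsilon\ell/4}\big).
\]
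\end{enumerate}
\end{theorem}
\begin{proof}
(1) We may assume $\epsilon\le1/100$, since otherwise the bound exceeds $1$. Let $Z_k=\sum_{i=1}^k(s_{i-1}-t_i)$, so that $S_k-A_k=Z_k+s_k$. Then $P\{s_0>x\}\le\epsilon$ and $P\{\max_{k\le N}Z_k>x\}\le\epsilon$.

\emph{Large service times.} Let $G_k$ be the smallest median of $-\min_{0\le i\le k}Z_i$, and let $y_k=x+G_k$. This sequence is non-decreasing. For $1\le k\le N$, the event
\[
\Big\{Z_k\ge-G_k,\ \max_{l<k}(S_l-A_l)\le x\Big\}
\]
has probability at least $1/2-\epsilon$ and is independent of $s_k$. If it occurs and $s_k>y_k$, then $k$ is the first index with $S_k-A_k>x$. Hence $\sum_{k=1}^NP\{s_0>y_k\}\le3\epsilon$. From now on $m$ ranges over the powers of two in $[1,N]$. Grouping the indices $m/2<k\le m$ gives
\begin{equation}\label{eq:jump}
\sum_m mP\{s_0>y_m\}\le6\epsilon .
\end{equation}

\emph{Truncation.} For $y,\vartheta>0$, let $\hat Z\le Z$ be the walk with each $s_i$ replaced by $\min(s_i,y)$. When it first exceeds $x$, it is at most $x+y$. The strong Markov property gives $P\{\max_{k\le N}\hat Z_k>x+(i-1)(x+y)\}\le\epsilon^i$ for $i\ge1$. So, for $k\le N$,
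\begin{equation}\label{eq:mgf}
E\big[e^{\vartheta\hat Z_k};\hat Z_k>x\big]\le e^{\vartheta x}\sum_{i\ge1}\big(\epsilon e^{\vartheta(x+y)}\big)^i .
\end{equation}
Put $\bar s=\vartheta^{-1}\ln Ee^{\vartheta\min(s_0,y)}$ and $\bar t=-\vartheta^{-1}\ln Ee^{-\vartheta t_1}$. Then $Ee^{\vartheta\hat Z_k}=e^{\vartheta k(\bar s-\bar t)}$. By Lemma~\ref{lem:max}(2), each of the statements
\begin{equation}\label{eq:ville}
\forall k:\ \sum_{i=1}^k\min(s_i,y)\le\bar sk+z,\qquad\quad
\forall k:\ A_k\ge\bar tk-z
\end{equation}
fails with probability at most $e^{-\vartheta z}$.

Let $K=\lceil10L\rceil$. Let $m_0$ be the largest $m$ with $y_m<10x$, or $1/2$ if there is none. We define $g$ on $[0,N]$ in pieces.

\emph{Short windows.} For $k\le2Km_0$, take $y=10x$, $z=22x$ and $\vartheta=\ln(1/\epsilon)/z$. By Eq.~(\ref{eq:mgf}),
\[
Ee^{\vartheta\hat Z_N}\le e^{\vartheta x}/(1-\sqrt\epsilon)\le e^{2\vartheta x},
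\]
since $e^{\vartheta x}\ge100^{1/22}>10/9$. So $k(\bar s-\bar t)\le2x$ for all $k\le N$. Set $g(k)=x+\bar sk+z$. Then $g(k)-47x\le\bar tk-z$, and $e^{-\vartheta z}=\epsilon$.

\emph{Long windows.} For $m>m_0$ and $Km<k\le2Km$, take $y=y_m\ge10x$, $z=Ly$ and $\vartheta=1/y$. With probability at least $1/2$, the walk $Z$ falls to $-G_m$ or below by time $m$. With conditional probability at least $1-\epsilon$, it then gains at most $x$ up to time $m$. Since $x-G_m\le-0.8y$, we get $P\{\hat Z_m\le-0.8y\}\ge0.495$. By Eq.~(\ref{eq:mgf}),
\[
Ee^{\vartheta\hat Z_m}\le0.495e^{-0.8}+0.505e^{0.1}+e^{0.1}\sum_{i\ge1}(e^{1.1}/100)^i<0.815<e^{-1/5}.
\]
Thus $k(\bar t-\bar s)\ge Ky/5\ge2z$. Set $g(k)=x+\bar sk+z$. Then $g(k)-x\le\bar tk-z$, and $e^{-\vartheta z}=e^{-L}$.

We now have $S\le g$ and $A\ge g-47x$ unless one of three things happens. First, $s_0>x$, which has probability at most $\epsilon$. Second, for some piece, a service time $s_i$ with $i$ between $1$ and the end of that piece exceeds its level $y$. By Eq.~(\ref{eq:jump}) this has probability at most $12K\epsilon+K\epsilon$, where the last term covers $m_0=1/2$. Third, a statement in Eq.~(\ref{eq:ville}) fails for some piece. These probabilities sum to at most $2\epsilon+2(1+\log_2N)e^{-L}=4\epsilon$. Each event affects only one side of Eq.~(\ref{eq:sep}). Hence $b_N(47x)\le(13K+5)\epsilon\le140\,\epsilon L$.

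(2) Let $R=2\ell+1$ and $n_m=\ell R^m$ for $1\le m\le J$. For large $N$ we have $1\le\ell\le\ln N$ and $n_J\le(3\ln N)^{J+1}\le N$. Let $\rho=\epsilon/(2J)$ and $B>2MN+\kappa$. Take independent Bernoulli variables $\xi_{im}$ of mean $R^{-m}$ and $\zeta_{im}$ of mean $\rho R^{-m}$, and set
\[
s_i=1+\sum_{m=1}^JB^m\zeta_{im},\qquad t_i=M\Big(1+\sum_{m=1}^JB^m\xi_{im}\Big).
\]
The load is at most $1/M$.

A delay above $1$ requires $Y_{km}:=\sum_{i=0}^k\zeta_{im}-\sum_{i=1}^k\xi_{im}\ge1$ for some $k$ and $m$. With $\eta=(1-\rho)R^{-m}$, we have $E\rho^{-\zeta_{im}}=1+\eta$ and $E\rho^{\xi_{im}}=1-\eta$. So $\rho^{-Y_{km}}$ is a supermartingale in $k$ with initial mean at most $2$. Lemma~\ref{lem:max}(2) gives $p(1)\le2J\rho=\epsilon$.

Fix $g$. Call level $m$ \emph{low} if $g(k)<B^m$ for all $k\le n_m$, and \emph{high} otherwise. Suppose at least $J/2$ levels are low. Any $\zeta_{im}=1$ with $m$ low and $1\le i\le n_m$ gives $S_i>g(i)$. Hence
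\[
P\{S\not\le g\}\ge1-e^{-J\ell\rho/2}=1-e^{-\epsilon\ell/4}.
\]

Otherwise at least $J/2$ levels are high. The events $C_m=\{\xi_{im}=0\text{ for }1\le i\le n_m\}$ are independent, each with probability at least $4^{-\ell}$. Since $J4^{-\ell}\ge\epsilon4^\ell\ge\epsilon\ell$, the event $C_m$ occurs for some high $m$ with probability at least $1-e^{-\epsilon\ell/2}$.

Condition on the smallest such $m$. This does not affect the variables of higher levels. All of those with $1\le i\le n_m$ vanish with probability at least $1-\ell/(R-1)=1/2$. In that case $A_k\le2MNB^{m-1}<B^m-\kappa$ for every $k\le n_m$. As $m$ is high, $A\not\ge g-\kappa$. Eq.~(\ref{eq:sep}) completes the proof.
\end{proof}

For large $N$, both $L$ and $\ell$ are within absolute constant factors of $\ln(\epsilon^{-1}\ln N)$, which proves (R.4). Now fix $\epsilon$, $\kappa$ and $M$, and take $N$ large. Part (2) gives a GI/GI/1 queue of load at most $1/M$ with $p(1)\le\epsilon$ and $b(\kappa)\ge1/3$. So the integral in Theorem~\ref{thm:sep} cannot be dropped, even for renewal queues and at the price of larger constants.

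\subsection{Discussion}
Theorem~\ref{thm:up} applies in cases where the usual union bound over moment generating functions gives nothing. In Example 1, for $k\le L_i/2$, both $X_k$ and $X'_k$ vanish with probability at least $(w_i/6)^2$. We may choose the lengths so that $L_iw_i^2\to\infty$. Then $\sum_kEe^{\vartheta(S_k-A_k)}$ diverges for every $\vartheta>0$, although for geometric $w_i$ suitable curves give an exponential bound.

Theorems~\ref{thm:sep}, \ref{thm:up} and~\ref{thm:stat}(1) extend to a tandem of FIFO servers whose service times are jointly stationary and independent of the flow. The sum in Eq.~(\ref{eq:dep}) becomes the largest total service time along a monotone path from packet $m$ at the first server to packet $n$ at the last. The resulting $S$ is non-negative and non-decreasing, has stationary shifts, and satisfies Eq.~(\ref{eq:split}). The proofs use nothing else about $S$, so the constants do not depend on the number of servers. We do not claim that concatenating per-node curves finds this end-to-end curve.

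The upper bounds are existence results. Their curves are built from the laws of both processes, so they show what the models can express and do not shorten the analysis of a given queue. The lower bounds are worst-case results, and particular queues may lose much less. The example for Theorem~\ref{thm:stat}(2) is a mixture of periodic patterns and is not ergodic. The other two examples are ergodic.

\section{Conclusion}\label{sec:concl}
For a FIFO queue with independent stationary arrivals and service and an exponential delay tail, optimally chosen time-domain curves recover at least a quarter of the decay rate. They recover at least half when independence is used in combining them. For service curves that hold for every input, both fractions are optimal. At a single threshold, the loss grows without bound with the horizon, even for GI/GI/1 queues.

We have not determined the best polynomial factor in Theorem~\ref{thm:up}, the smallest constant that can replace $47$ in Theorem~\ref{thm:ren}, or the worst loss in decay rate for finite-state Markov models.

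\end{document}
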